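# Linear Word Analogies Without Exact Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Word vectors have too few dimensions to reconstruct their corpus, yet explanations of word analogies typically assume reconstruction or replace the training objective with an eigendecomposition. We determine the global minimizers of the GloVe objective with power-law weights, in every dimension, for corpora generated by independent binary attributes. If all words are equally likely to occur in their own context, every minimizer is exactly additive and its word and context vectors are aligned, however large the reconstruction error. Otherwise, we bound the departure from additivity independently of the vocabulary size and the dimension. When the attributes are equally strong, the optimum stores all of them in superposition, as an equal-norm tight frame. We also solve the problem for Gaussian attributes, and show that exactness can fail if either the self-cooccurrence condition or the power law is dropped.

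## 1 Introduction

GloVe (Pennington et al., 2014) fits a low-rank matrix to log co-occurrence counts. Nothing in its objective mentions analogies, but the displacement from *man* to *woman* in the fitted vectors nearly equals the displacement from *king* to *queen*.

Ethayarajh, Duvenaud and Hirst (2019) related such linear analogies to co-occurrence statistics. Besides a full-rank condition, their theory rests on three assumptions:

- the embedding reconstructs the word-context matrix exactly;
- the context vectors are a multiple of the word vectors;
- the self-cooccurrence probability $p(x\mid x)$ is the same for every word $x$.

The first assumption sets aside the main difficulty. If four rows of a matrix form a parallelogram, an exact factorization inherits it. A weighted low-rank fit need not, because each word is fitted with its own weights. It might pay to bend the space, or to spend a dimension on a conjunction of attributes.

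In this paper, we prove that it never pays, in the attribute model of Korchinski et al. (2025), provided the third assumption holds. Exact reconstruction is then unnecessary, and the alignment of word and context vectors follows, up to the translations and changes of basis that leave the loss unchanged. The proof replaces an arbitrary embedding by its tangent map at a carefully chosen random point and shows that this lowers the expected loss. We obtain four further results:

1. **Superposition is optimal.** With $m$ equally strong attributes and $d<m$ dimensions, every minimizer gives every attribute a nonzero displacement vector. We derive this linear structure from an objective in which each word has its own free vector.
2. **Ratios give analogies in every dimension.** The ratio condition of Pennington et al. implies an exact linear analogy, even when $d=1$.
3. **Graded attributes behave linearly too.** For Gaussian attributes, every minimizer is a linear projection, however strong the correlations.
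4. **The hypotheses are needed.** For identically distributed binary attributes with $m>2d$, the minimizers are additive *if and only if* the self-cooccurrence assumption holds.

## 2 Related Work

**Exact Reconstruction** Levy and Goldberg (2014) identified the matrix that skip-gram with negative sampling (SGNS) factorizes when its dimension is unconstrained. Hashimoto et al. (2015) showed that latent word positions minimize the GloVe loss when the dimension suffices to hold them. Arora et al. (2016) posit low-dimensional vectors that generate the corpus. Allen and Hospedales (2019) assume that compression approximately preserves linear relations. We prove that it does.

**Attribute Model** The closest work is Korchinski et al. (2025), whose corpus model we adopt. They show that the eigenvectors of its pointwise mutual information (PMI) matrix are affine in the attributes. This settles unweighted factorization, where word vectors are linear images of matrix rows. Storan et al. (2026) derive embedding geometry from more general symmetries, again through eigenvectors.

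**Weighted Factorization** Weighted low-rank approximation is NP-hard in general (Gillis and Glineur, 2011). Karkada et al. (2025) solve a quartic approximation of word2vec when its weight matrix has rank one, and note that the learned factorization is unknown otherwise. Our weight matrices have full rank $2^m$. We know of no earlier exact description of GloVe's minimizers with such weights when the rank constraint binds.

**Superposition** Elhage et al. (2022) and Scherlis et al. (2022) study superposition in toy networks whose encoders are linear by construction. For identical attributes, the matrix problem to which we reduce GloVe has the form of Scherlis et al.'s quadratic model. Its solution by tight frames is theirs and, in essence, that of Benedetto and Fickus (2003). The reduction is our contribution. It uses Fourier expansions on product spaces (O'Donnell, 2014) and the classical device of making a correlated pair independent given a common variable (Wyner, 1975).

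## 3 The Structure of Compressed Embeddings

### 3.1 Formalizing the Problem

**Definition 1** *An* attribute corpus *has one word $x=(x_1,\dots,x_m)$ for each setting of $m$ binary attributes, with counts*
$$X(x,y)=N\prod_{i=1}^m p_i(x_i,y_i).$$
*Each $p_i$ is a symmetric $2\times2$ probability table with positive entries and positive determinant.*

**Definition 2** *A $d$-dimensional* embedding *is any pair of maps $f,g$ from words to $\mathbb R^d$. Its* score *is $K(x,y)=f(x)\cdot g(y)$. For $\alpha>0$, let $w$ be the probability distribution proportional to $X^\alpha$. The* loss *is*
$$L=\min_{\beta,\beta'}\ \sum_{x,y}w(x,y)\big(K(x,y)+\beta(x)+\beta'(y)-\log X(x,y)\big)^2 .$$
*The embedding is* additive *if $f$ and $g$ are affine functions of the attributes.*

This is GloVe's objective when its cutoff $x_{\max}$ is at least the largest count. The usual exponent is $\alpha=3/4$.

Under $w$, the pairs $(x_i,y_i)$ are independent. Code the two values of each attribute so that $x_i$ has mean 0 and variance 1 under $w$, and set
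$$r_i=\mathbb E_w[x_iy_i]\in(0,1),\qquad \sigma_i=\mathbb E_w[x_i^3].$$
Then $x_i^2=1+\sigma_ix_i$.

Let $\mathcal B$ be the space of functions $\beta(x)+\beta'(y)$, and let $\|K\|$ be the distance from $K$ to $\mathcal B$ in $L^2(w)$. Modulo $\mathcal B$, the function $\log X$ equals $T(x,y)=\sum_it_ix_iy_i$ for some $t_i>0$. Hence $L=\|K-T\|^2$.

**Definition 3** *For a symmetric matrix $M$, let $K_M(x,y)=x^\top My$. The* non-additivity *of a score is $D(K)=\min_M\|K-K_M\|$.*

**Self-Cooccurrence Assumption** *The probability $p(x\mid x)$ does not depend on $x$.*

Since $p(x\mid x)=\prod_ip_i(x_i\mid x_i)$ and each table is symmetric, this holds iff the two diagonal entries of each $p_i$ agree. Equivalently, every $\sigma_i$ is 0, and we call the attributes *balanced*. We measure imbalance by $\varepsilon=\max_i|\varepsilon_i|<1$, where
$$\varepsilon_i^2=\frac{2r_i}{1+r_i}\cdot\frac{r_i\sigma_i^2}{(1+r_i)^2+r_i\sigma_i^2}\ \le\ 2r_i\min(1,r_i\sigma_i^2).$$

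We also need the constants
$$q_i=\frac{1-r_i}{1+r_i},\qquad q=\min_iq_i,\qquad \delta=\frac{q^2}{8},$$
$$c_i=1-r_i^2+\sigma_i^2r_iq_i,\qquad C_{ij}=\frac{(1-r_i^2)(1-r_j^2)}{1+r_ir_j}.$$
Note that $c_i>C_{ii}$. Finally, put
$$\mathcal E(M)=\sum_ic_i(M_{ii}-t_i)^2+\sum_{i\ne j}C_{ij}M_{ij}^2,$$
and let $L_d$ be the minimum of $\mathcal E$ over positive semidefinite matrices of rank at most $d$.

**Compression Theorem** *Consider any attribute corpus, any $\alpha>0$ and any $1\le d\le m$.*

*(a) Every $d$-dimensional embedding satisfies*
$$L\ \ge\ L_d+\delta D(K)^2-9\varepsilon D(K)\|K\|. \tag{1}$$
*Every global minimizer satisfies $D(K)\le72\,q^{-2}\varepsilon\,\|K\|$.*

*(b) Under the Self-Cooccurrence Assumption, the minimum loss is $L_d$, and the global minimizers are exactly the embeddings*
$$f(x)=AVx+f_0,\qquad g(y)=A^{-\top}Vy+g_0 .$$
*Here $A$ is any invertible matrix, $f_0,g_0$ are any vectors, and $V$ is any $d\times m$ matrix with $\mathcal E(V^\top V)=L_d$. Every such $V$ has rank $d$.*

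The bound in (a) does not grow with $m$ or $d$. It tends to zero as the attributes become nearly balanced. It also tends to zero as the $r_i$ become small, whatever the imbalance.

Sections 3.2 to 3.5 prove the theorem, and Section 3.6 treats perturbations.

### 3.2 The Loss of an Additive Embedding

For one attribute, dropping the index, let
$$a=\frac1{\sqrt{2(1+r)}},\qquad b=\frac1{\sqrt{2(1-r)}},\qquad \eta=\frac{r\sigma}{1+r},$$
$$s=a(x+y),\qquad u=b(x-y),\qquad h=\frac{xy-r-\eta(x+y)}{\sqrt c}.$$
Using $\mathbb E[x^2y]=\sigma r$ and $\mathbb E[x^2y^2]=1+\sigma^2r$, one checks that $1,s,u,h$ are orthonormal. Their products over attributes form an orthonormal basis of $L^2(w)$. We write $s_S=\prod_{l\in S}s_l$, and $K[\phi]$ for the coefficient of a basis element $\phi$ in $K$.

Note that $a_i^2/b_i^2=q_i$. For $i<j$, define
$$n_{ij}=a_i^2a_j^2+b_i^2b_j^2=\frac1{2C_{ij}},\qquad e_{ij}=\frac{a_ia_js_is_j-b_ib_ju_iu_j}{\sqrt{n_{ij}}}.$$
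Let $\mathcal H$ be the span of the orthonormal functions $h_i$ and $e_{ij}$.

**Lemma 1** *The space $\mathcal H$ is orthogonal to $\mathcal B$. For symmetric $M$, modulo $\mathcal B$,*
$$K_M\equiv\sum_i\sqrt{c_i}\,M_{ii}h_i+\sum_{i<j}\frac{M_{ij}}{\sqrt{n_{ij}}}\,e_{ij}. \tag{2}$$
*In particular, $\|K_M-T\|^2=\mathcal E(M)$.*

*Proof.* We have $x_i=s_i/2a_i+u_i/2b_i$ and $y_i=s_i/2a_i-u_i/2b_i$. So the monomials $x_S$ and $y_S$, which span $\mathcal B$, expand into products of $s$'s and $u$'s over exactly the set $S$. They are orthogonal to each $h_i$, and to $e_{ij}$ unless $S=\{i,j\}$. In that case the inner product is $(\frac14-\frac14)/\sqrt{n_{ij}}=0$.

Next, $x_iy_i\equiv\sqrt{c_i}\,h_i$. The plane spanned by $s_is_j$ and $u_iu_j$ has the orthogonal basis $e_{ij}$ and $x_ix_j+y_iy_j\in\mathcal B$. It contains $x_iy_j+x_jy_i$, whose inner product with $e_{ij}$ is $1/\sqrt{n_{ij}}$. This gives (2). ∎

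### 3.3 Linearizing an Embedding

Extend each function $K(x,y)$ to $\mathbb R^m\times\mathbb R^m$ so that it is affine in each of its $2m$ arguments. The equation
$$z_i^2-2\eta_iz_i-r_i=0$$
has one positive and one negative root. Let $z_i$ be the mean-zero random variable supported on these roots, independently for each $i$. Then $\mathbb Ez_i^2=r_i$, and we write $z_i=\sqrt{r_i}\,\zeta_i$. For balanced attributes, $\zeta$ is a vector of random signs.

For a symmetric function $K$, define the random symmetric matrix
$$M(z)_{ij}=\partial_{x_i}\partial_{y_j}K(z,z),$$
and let $\Lambda K\in\mathcal H$ be the right side of (2) for $M=M(z)$. The linear map $\Lambda$ vanishes on symmetric elements of $\mathcal B$ and fixes $\mathcal H$. The next lemma controls it on everything else.

**Lemma 2** *Let $K$ be symmetric and orthogonal to $\mathcal B$ and $\mathcal H$. Then $\mathbb E\Lambda K$ is orthogonal to every $h_i$, and*
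$$\|\mathbb E\Lambda K\|\le2\varepsilon\|K\|,\qquad \mathbb E\|\Lambda K\|^2\le(1-\delta+8\varepsilon)\|K\|^2 .$$

*Proof.* For one attribute, put $\kappa=\sqrt{1-q_i}$, $\lambda=\sqrt r/(b\sqrt c)$ and $\varepsilon_i=\eta/(b\sqrt c)$. This agrees with the earlier value of $\varepsilon_i^2$, and $\lambda^2+\varepsilon_i^2=\kappa^2$. With $\theta=\lambda\zeta-\varepsilon_i$, evaluation at $(z,z)$ gives:

| | value | $\partial_x$ | $\partial_y$ | $\partial_x\partial_y$ |
|---|---|---|---|---|
| $s$ | $\kappa\zeta$ | $a$ | $a$ | $0$ |
| $u$ | $0$ | $b$ | $-b$ | $0$ |
| $h$ | $0$ | $b\theta$ | $b\theta$ | $1/\sqrt c$ |

Swapping $x$ and $y$ negates each $u_i$, so $K$ has no terms with an odd number of $u$'s. Therefore the coefficient of $h_i$ in $\Lambda K$ is
$$\sum_{S\not\ni i}\kappa_S\zeta_S\,K[h_is_S], \tag{3}$$
and the coefficient of $e_{ij}$ is
$$\frac1{\sqrt{1+q_iq_j}}\sum_{S\not\ni i,j}\kappa_S\zeta_S\,(F_{ijS}+G_{ijS}), \tag{4}$$
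where
$$F_{ijS}=\sqrt{q_iq_j}\,K[s_is_js_S]-K[u_iu_js_S],$$
$$G_{ijS}=\sqrt{q_j}\,\theta_iK[h_is_js_S]+\sqrt{q_i}\,\theta_jK[s_ih_js_S]+\theta_i\theta_jK[h_ih_js_S].$$

Let $\Lambda'$ be obtained by replacing each $\theta_i$ with $\lambda_i\zeta_i$, and let $\Lambda''=\Lambda-\Lambda'$. Orthogonality to $\mathcal H$ says that $K[h_i]=0$ and $F_{ij\emptyset}=0$. Hence $\mathbb E\Lambda'K=0$.

To organize the estimates, associate with a set $J$ one independent trial for each $l\in J$, with success probability $q_l$. Let $P_n$ be the probability of exactly $n$ successes. Thus $\kappa_J^2=P_0$.

We compute $\mathbb E\|\Lambda'K\|^2$ by Parseval's identity in $\zeta$. The term $F_{ijS}$ and the three terms of $G_{ijS}$ carry the orthogonal factors $1,\zeta_i,\zeta_j,\zeta_i\zeta_j$. This leaves three kinds of contribution.

*Terms with two $h$'s.* The square $K[h_ih_js_S]^2$ receives weight at most $\lambda_i^2\le1-q$.

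*Terms with one $h$.* For $J\ne\emptyset$, the square $K[h_is_J]^2$ receives weight at most
$$\kappa_J^2+\lambda_i^2\sum_{j\in J}q_j\kappa_{J\setminus j}^2\ \le\ P_0+(1-q)P_1\ \le\ 1-q(1-P_0)\ \le\ 1-q^2 .$$

*Terms with no $h$.* Fix $J$ with $|J|\ge3$. For $i<j$ in $J$, put
$$Z=K[s_J],\qquad B_{ij}=K[u_iu_js_{J\setminus\{i,j\}}],\qquad k_{ij}=\kappa^2_{J\setminus\{i,j\}} .$$
We claim that
$$\sum_{i<j}\frac{k_{ij}}{1+q_iq_j}\big(\sqrt{q_iq_j}\,Z-B_{ij}\big)^2\le(1-\delta)\Big(Z^2+\sum_{i<j}B_{ij}^2\Big). \tag{5}$$

If at least two trials succeed, then either both $i$ and $j$ succeed or some other trial does. Writing $\Delta_{ij}=q_iq_j+1-k_{ij}$, the union bound gives $\Delta_{ij}\ge P_{\ge2}$. Also $\Delta_{ij}\ge q$, because $|J|\ge3$. Hence
$$(1-\delta)(1+q_iq_j)-k_{ij}\ \ge\ \Delta_{ij}-2\delta\ \ge\ (1-q/4)P_{\ge2}.$$
Define
$$\gamma_{ij}=\frac{q_iq_jk_{ij}}{(1-\delta)(1+q_iq_j)-k_{ij}} .$$
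The numerators sum to $P_2$.

Turning one failure into a success multiplies the probability of an outcome by at least $q$. Each outcome with three successes arises in this way from at most three outcomes with two. So $P_3\ge qP_2/3$, which gives $P_2\le(1-q/4)P_{\ge2}$. It follows that $\sum\gamma_{ij}\le1$.

By Cauchy–Schwarz,
$$\big(\sqrt{q_iq_j}\,Z-B_{ij}\big)^2\le\Big(\frac{q_iq_j}{\gamma_{ij}}+1\Big)\big(\gamma_{ij}Z^2+B_{ij}^2\big).$$
By the choice of $\gamma_{ij}$, the corresponding summand of (5) is at most $(1-\delta)(\gamma_{ij}Z^2+B_{ij}^2)$. Summing proves (5).

Distinct sets $J$ involve distinct coefficients of $K$. Together, the three cases give
$$\mathbb E\|\Lambda'K\|^2\le(1-\delta)\|K\|^2 .$$

It remains to bound $\Lambda''$, which has no $h_i$ component. Its part of $G_{ijS}$ is
$$G''=-\varepsilon_i\sqrt{q_j}\,K[h_is_js_S]-\varepsilon_j\sqrt{q_i}\,K[s_ih_js_S]+(\theta_i\theta_j-\lambda_i\lambda_j\zeta_i\zeta_j)K[h_ih_js_S].$$
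The last parenthesis has second moment $\varepsilon_i^2\varepsilon_j^2+\varepsilon_i^2\lambda_j^2+\varepsilon_j^2\lambda_i^2\le2\varepsilon^2$. By Cauchy–Schwarz,
$$\mathbb E(G'')^2\le4\varepsilon^2\big(q_jK[h_is_js_S]^2+q_iK[s_ih_js_S]^2+K[h_ih_js_S]^2\big).$$
Multiply by $\kappa_S^2$ and sum over $i<j$ and $S$. Each $K[h_is_J]^2$ receives weight $4\varepsilon^2P_1\le4\varepsilon^2$, and each $K[h_ih_js_S]^2$ at most $4\varepsilon^2$. So $\mathbb E\|\Lambda''K\|^2\le4\varepsilon^2\|K\|^2$.

The claims about the mean follow from $\mathbb E\Lambda K=\mathbb E\Lambda''K$. The last claim follows from $(\sqrt{1-\delta}+2\varepsilon)^2\le1-\delta+8\varepsilon$. ∎

### 3.4 Aligning the Context Space

When $f\ne g$, the symmetrized score can have negative directions. We show that they never help. Let $\mathcal M_d$ be the set of symmetric matrices with at most $d$ positive eigenvalues and any number of negative ones.

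**Lemma 3** *Suppose $c_i\ge C_{ii}$ for all $i$. Every minimizer of $\mathcal E$ over $\mathcal M_d$ is positive semidefinite of rank $d$. In particular, $\min_{\mathcal M_d}\mathcal E=L_d$.*

*Proof.* A minimizer exists because $\mathcal M_d$ is closed and $\mathcal E$ is coercive. Put $\omega_i=(2r_i-1)/(2+r_i)$. Then $|\omega_i|\le\frac12$ and
$$1+\omega_i\omega_j=\frac{5(1+r_ir_j)}{(2+r_i)(2+r_j)} .$$
Rescaling $M$ by a positive diagonal congruence preserves the signs of its eigenvalues, so we may assume that
$$\mathcal E(M)=\sum_ic_i'(M_{ii}-t_i')^2+\sum_{i\ne j}\frac{M_{ij}^2}{1+\omega_i\omega_j},\qquad t_i'>0,\quad c_i'(1+\omega_i^2)\ge1 .$$

Let $M$ be a minimizer and $H=-\frac12\nabla\mathcal E(M)$. The matrices $M-\tau vv^\top$ with $\tau\ge0$ are feasible, so $H\succeq0$. The matrices $(I+\tau E)M(I+\tau E)^\top$ are feasible for every $E$, so $HM=0$.

With $U=\operatorname{diag}(\omega_i)$, the matrix
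$$\Gamma=M+H+UHU$$
is diagonal, since $H_{ij}=-M_{ij}/(1+\omega_i\omega_j)$ for $i\ne j$. Its diagonal is positive. This is clear if $M_{ii}>0$. If $M_{ii}\le0$, then $(1+\omega_i^2)H_{ii}\ge t_i'-M_{ii}$, so $\Gamma_{ii}\ge t_i'$.

Let $\Pi$ be the orthogonal projection onto the range of $H$, and let $\Xi=H\Gamma^{-1}$. Multiplying $\Pi M=0$ on the right by $\Gamma^{-1}$ gives
$$\Xi+\Pi U\Xi U=\Pi .$$
Hence $\|\Xi\|_{\rm op}\le1+\frac14\|\Xi\|_{\rm op}$, so $\|\Xi\|_{\rm op}\le\frac43$. Since $\Xi$ is similar to $\Gamma^{-1/2}H\Gamma^{-1/2}$, we get $H\preceq\frac43\Gamma$.

Every $v$ in the range of $M$ has $Hv=0$, and therefore
$$v^\top Mv=v^\top\Gamma v-(Uv)^\top H(Uv)\ge\tfrac23\,v^\top\Gamma v .$$
Thus $M\succeq0$.

If the rank of $M$ were below $d$, the matrices $M+\tau vv^\top$ would be feasible too, forcing $H=0$. Then $M=\operatorname{diag}(t_i')$ would have rank $m\ge d$, a contradiction. ∎

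### 3.5 Proof of the Compression Theorem

Let $K=f\cdot g$. The swap of $x$ and $y$ preserves $w$ and $\mathcal B$. So, modulo $\mathcal B$, there is an orthogonal decomposition
$$K\equiv K_-+K_0+K_1 ,$$
where $K_-$ is antisymmetric, $K_0\in\mathcal H$, and $K_1$ is symmetric and orthogonal to $\mathcal H$. All three are taken orthogonal to $\mathcal B$. By Lemma 1,
$$D(K)^2=\|K_-\|^2+\|K_1\|^2,\qquad L=\|K_0-T\|^2+D(K)^2. \tag{6}$$

Apply the linearization to the symmetric part of $K$. If $J_f$ and $J_g$ are the $d\times m$ Jacobians of the extensions of $f$ and $g$ at $z$, then
$$M(z)=\tfrac14(J_f+J_g)^\top(J_f+J_g)-\tfrac14(J_f-J_g)^\top(J_f-J_g)\ \in\ \mathcal M_d .$$
Lemmas 1 and 3 give $L_d\le\|K_0+\Lambda K_1-T\|^2$ for every $z$.

Now take expectations. Modulo $\mathcal B$, the target $T$ lies in the span of the $h_i$, so it is orthogonal to $\mathbb E\Lambda K_1$. Lemma 2 gives
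$$L_d\le\|K_0-T\|^2+4\varepsilon\|K_0\|\|K_1\|+(1-\delta+8\varepsilon)\|K_1\|^2 .$$
Combining this with (6) and $4\|K_0\|+8\|K_1\|\le9\|K\|$ proves (1).

By Lemma 1, the loss $L_d$ is attained by an embedding $f=g=Vx$. A minimizer therefore has $L\le L_d$, and (1) gives $\delta D(K)\le9\varepsilon\|K\|$. This proves (a).

For (b), we have $\varepsilon=0$, so the minimum loss is $L_d$ and every minimizer has $D(K)=0$. Then $K\equiv K_M$, where $M=M(z)\in\mathcal M_d$ and $\mathcal E(M)=L_d$. By Lemma 3, $M=V^\top V$ for a $d\times m$ matrix $V$ of rank $d$.

Centering in $x$ and in $y$ separately removes the element of $\mathcal B$ and gives
$$(f(x)-f_0)\cdot(g(y)-g_0)=(Vx)\cdot(Vy).$$
Both sides are $d$-dimensional factorizations of the same matrix of rank $d$, so they differ by an invertible change of basis $A$. Conversely, every embedding of the stated form has loss $L_d$. ∎

### 3.6 Robustness to Noise

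Suppose the attributes are balanced, but the log counts are perturbed by a function of $L^2(w)$ norm $\nu$. Suppose also that the weights are replaced by any $\tilde w$ with $w\le\tilde w\le\gamma w$ after rescaling. This covers a cutoff $x_{\max}$ that reduces no weight by more than a factor $\gamma$.

Compare a minimizer $\tilde K$ of the perturbed problem with an unperturbed one. The triangle inequality gives $\|\tilde K-T\|\le\sqrt\gamma(\sqrt{L_d}+\nu)+\nu$. By (1),
$$\delta D(\tilde K)^2\le\big(\sqrt\gamma(\sqrt{L_d}+\nu)+\nu\big)^2-L_d .$$

Balanced attributes make all words equally frequent, but part (b) tolerates an independent source of frequency variation. Let words be pairs $(x,\xi)$ with counts $X(x,y)\pi(\xi)\pi(\xi')$, for any positive profile $\pi$, such as a Zipf law. Averaging $f$ and $g$ over $\xi$ with weights proportional to $\pi^\alpha$ acts on scores as an orthogonal projection that fixes $T$ and preserves $\mathcal B$. So an optimal score ignores $\xi$ modulo $\mathcal B$, and (b) holds unchanged.

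## 4 The Geometry of the Optimal Vectors

In Sections 4.1 to 4.3, the attributes are balanced, so $x_i=\pm1$ and $r_i=\tanh(\alpha t_i)$. We use the basis in which $f(x)=g(x)=Vx=\sum_ix_iv_i$.

### 4.1 Superposing Attributes

**Corollary 1** *If all $t_i$ equal $t$, the optimal matrices $V$ are exactly the equal-norm tight frames*
$$\|v_i\|^2=\mu,\qquad VV^\top=\frac{m\mu}{d}I,\qquad\text{where}\quad \mu=\frac{t}{1+(m/d-1)\operatorname{sech}(2\alpha t)} .$$
*The minimum loss is $m\,t(t-\mu)\operatorname{sech}^2(\alpha t)$.*

*Proof.* For any identical tables, balanced or not, write $c=c_i$ and $C=C_{ij}$. Then
$$\mathcal E(M)=C\|M\|_F^2+(c-C)\sum_iM_{ii}^2-2ct\operatorname{tr}M+mct^2 .$$
Let $M\succeq0$ have rank at most $d$ and trace $m\mu$. Then $\|M\|_F^2\ge m^2\mu^2/d$ and $\sum_iM_{ii}^2\ge m\mu^2$. Both are equalities exactly for equal-norm tight frames, which exist for all $m\ge d$ (Benedetto and Fickus, 2003).

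Since $c>C>0$, it remains to minimize a quadratic in $\mu$. This gives $\mu=ct/(c+C(m/d-1))$ and loss $mct(t-\mu)$. In the balanced case, $c=\operatorname{sech}^2(\alpha t)$ and $C/c=\operatorname{sech}(2\alpha t)$. ∎

By continuity and coercivity, all $m$ vectors stay nonzero when the strengths are distinct but sufficiently close. An unweighted factorization would then keep the $d$ strongest attributes and discard the rest. The weighting is what makes GloVe superpose them.

### 4.2 Ratios as Relations

**Corollary 2** *For any strengths and any $1\le d\le m$, suppose four words satisfy*
$$\frac{p(y\mid x^1)}{p(y\mid x^2)}=\frac{p(y\mid x^3)}{p(y\mid x^4)}\quad\text{for every word }y .$$
*Then $f(x^1)-f(x^2)=f(x^3)-f(x^4)$ at every minimizer. If the strengths are equal and $d\ge2$ divides $m$, some minimizer also satisfies the converse for all quadruples.*

*Proof.* The logarithm of the left ratio is $\sum_it_i(x_i^1-x_i^2)y_i$. So the hypothesis is equivalent to $x^1-x^2=x^3-x^4$, and the first claim follows from part (b).

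For the second, let the columns of $V/\sqrt\mu$ be $m/d$ independent, uniformly random orthonormal bases. This $V$ is optimal by Corollary 1. A fixed nonzero vector rotated uniformly in dimension $d\ge2$ has no atoms. So, almost surely, $Vn\ne0$ for every nonzero $n\in\{0,\pm2,\pm4\}^m$. ∎

The converse need not hold at every minimizer: when $d<m$, taking all the bases equal violates it.

### 4.3 Euclidean Distance under Compression

Ethayarajh et al. define $\operatorname{csPMI}(x,y)=\operatorname{PMI}(x,y)+\log p(x,y)$. Under their assumptions, squared distance is an affine function of it. Under compression, this remains true on average.

**Corollary 3** *Let the strengths be equal, and let $(x,y)$ be uniform among the pairs that differ in exactly $k\ge1$ attributes. At every minimizer,*
$$\mathbb E\|f(x)-f(y)\|^2=\frac\mu t\big(\operatorname{csPMI}(x,x)-\operatorname{csPMI}(x,y)\big).$$
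*The variance of $\|f(x)-f(y)\|^2$ is at most $2/d$ times its squared mean.*

*Proof.* The csPMI difference is $4tk$. The vector $f(x)-f(y)$ is twice a randomly signed sum of $k$ randomly chosen $v_i$, so its mean square is $4k\mu$. For $k=1$ the variance is zero. Otherwise it is $32k(k-1)$ times the average of $(v_i\cdot v_j)^2$ over $i\ne j$. By Corollary 1, that average is $\mu^2(m-d)/(d(m-1))\le\mu^2/d$. ∎

### 4.4 Graded Attributes

Now let words be points of $\mathbb R^m$, with
$$\log X(x,y)=x^\top\Sigma y+\ell(x)+\ell(y),\qquad \Sigma\succ0 .$$
The weight $w$ is proportional to $X^\alpha$ times the density of words at $x$ and at $y$. Assume that it is a nondegenerate Gaussian. The attributes may now be correlated within a word, and frequencies need not be uniform. The co-occurrence law of Arora et al. (2016) has this form when the latent vectors are Gaussian and the weight is integrable.

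Simultaneous diagonalization gives affine coordinates in which the $(x_i,y_i)$ are independent standard Gaussian pairs with correlations $r_1\ge\dots\ge r_m>0$. In these coordinates, $\alpha t_i=r_i/(1-r_i^2)$. We allow all $f,g\in L^4$ and all biases in $L^2$, and identify functions that agree almost everywhere.

**Gaussian Compression Theorem** *Inequality (1) with $\varepsilon=0$ and the conclusion of part (b) hold in this model, with $c_i=C_{ii}$. Moreover,*
$$L_d=\frac1{\alpha^2}\sum_{i>d}\frac{r_i^2}{1+r_i^2}.$$
*If $r_d>r_{d+1}$, then $V^\top V=\operatorname{diag}(t_1,\dots,t_d,0,\dots,0)$.*

*Proof.* The variables $s_i,u_i$ are now independent standard Gaussians, and we expand in their normalized Hermite polynomials. In place of $h_i$, use
$$e_{ii}=\frac{a_i^2H_2(s_i)-b_i^2H_2(u_i)}{\sqrt{a_i^4+b_i^4}} .$$
It is orthogonal to $\mathcal B$, and $x_iy_i\equiv\sqrt{C_{ii}}\,e_{ii}$. So Lemma 1 holds with $c_i=C_{ii}$.

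Let $z_i=\sqrt{r_i}\,\zeta_i$ with $\zeta$ standard Gaussian. Given $z$, let all the $x_i$ and $y_i$ be independent with law $N(z_i,1-r_i)$. Then $(x,y)\sim w$. Define
$$M(z)_{ij}=\frac{\mathbb E\big[K(x,y)(x_i-z_i)(y_j-z_j)\mid z\big]}{(1-r_i)(1-r_j)} .$$
This map is bounded on $L^2$ and vanishes on $\mathcal B$. For $K=f\cdot g$, conditional independence gives $M(z)=J_f^\top J_g$ for two $d\times m$ matrices. For polynomial $K$, integration by parts gives $M(z)_{ij}=\mathbb E[\partial_{x_i}\partial_{y_j}K\mid z]$.

We have $\partial_x=a\partial_s+b\partial_u$ and $\partial_y=a\partial_s-b\partial_u$. Conditioning on $z$ sends $H_\nu(s)$ to $\kappa^\nu H_\nu(\zeta)$, and it annihilates every Hermite product of positive degree in $u$.

Let $K$ be symmetric, $i\le j$, and $\nu'=\nu-\mathbf 1_i-\mathbf 1_j$. The coefficient of $H_{\nu'}(\zeta)\,e_{ij}$ in $\Lambda K$ is then
$$\frac{\kappa^{\nu'}}{\sqrt{1+q_iq_j}}\Big(\sqrt{n\,q_iq_j}\;K[H_\nu(s)]-K\big[H_{\nu'}(s)H_{\mathbf 1_i+\mathbf 1_j}(u)\big]\Big),$$
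where $n=\nu_i\nu_j$ for $i<j$ and $n=\binom{\nu_i}2$ for $i=j$. For $|\nu|=2$, this vanishes when $K\perp\mathcal H$.

For $|\nu|\ge3$, repeat the proof of (5) with $\nu_l$ trials of success probability $q_l$ for each $l$. The number $n$ counts the pairs of trials of types $i$ and $j$, so that proof gives $\sum n\gamma_{ij}\le1$. Its Cauchy–Schwarz step becomes
$$\big(\sqrt{n\,q_iq_j}\,Z-B\big)^2\le\Big(\frac{q_iq_j}{\gamma_{ij}}+1\Big)\big(n\gamma_{ij}Z^2+B^2\big).$$
Thus Lemma 2 holds with $\varepsilon=0$, and Lemma 3 and Section 3.5 apply unchanged.

Finally, $C_{ij}\ge\sqrt{C_{ii}C_{jj}}$. So $\mathcal E(M)$ is at least the squared Frobenius distance between the matrix with entries $(C_{ii}C_{jj})^{1/4}M_{ij}$ and the diagonal matrix with entries
$$\sqrt{C_{ii}}\,t_i=\frac{r_i}{\alpha\sqrt{1+r_i^2}} .$$
Equality holds for diagonal $M$. These entries increase with $r_i$, so the Eckart–Young theorem gives $L_d$ and the uniqueness claim. ∎

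## 5 Are the Assumptions Needed?

We return to binary attributes and show that neither hypothesis behind exact additivity can be dropped.

**Proposition 1 (Self-Cooccurrence)** *Suppose all tables $p_i$ are identical and $m>2d$. If the Self-Cooccurrence Assumption fails, no global minimizer is additive.*

*Proof.* The symmetric part of an additive score is $K_M$ modulo $\mathcal B$, for some $M\in\mathcal M_d$. Its loss is therefore at least $L_d$. If some minimizer were additive, then $f=g=Vx$ would be a minimizer too, where $V$ is the tight frame from the proof of Corollary 1.

Let $M=V^\top V$, and let $R\in\mathcal H$ represent $K_M-T$. Stationarity under adding a vector multiple of $x_ix_j$ to $f$, for $i\ne j$, requires
$$\sum_kv_k\,\langle R,\ x_ix_jy_k\rangle=0 .$$
Terms with $k\notin\{i,j\}$ involve three attributes and vanish. For $k=i$, write
$$x_iy_ix_j=\big(\sqrt c\,h_i+r+\eta x_i+\eta y_i\big)x_j .$$
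Only $\eta y_ix_j$ has a component in $\mathcal H$, and $\langle R,y_ix_j\rangle=CM_{ij}$. The case $k=j$ is symmetric. Hence
$$\eta\,C\,(v_i\cdot v_j)(v_i+v_j)=0 .$$
Since $\eta\ne0$, any two of the nonzero vectors $v_1,\dots,v_m$ are orthogonal or opposite. At most $2d$ such vectors fit in $\mathbb R^d$, a contradiction. ∎

**Proposition 2 (Power-Law Weights)** *Replace $X^\alpha$ by $\varphi(X)>0$, where $\log\varphi(e^\tau)$ is concave in $\tau$ but not affine, as for GloVe's capped weights. Then, for some corpus with three balanced attributes, no one-dimensional global minimizer is additive.*

*Proof.* Choose $\tau$ and $t>0$ so that the numbers $W_k=\varphi(e^{\tau-2tk})$ satisfy $W_1W_2>W_0W_3$. Concavity also gives $W_1^2\ge W_0W_2$ and $W_2^2\ge W_1W_3$. Take the corpus whose count at Hamming distance $k$ is $e^{\tau-2tk}$.

Under the normalized weights, $x$ is uniform and independent of the signs $\chi_i=x_iy_i$. Let $\rho_n=\mathbb E[\chi_1\cdots\chi_n]$. The space $\mathcal B$ is spanned by the functions $x_S$ and $x_S\chi_S$. So the component of $K_M-T$ orthogonal to $\mathcal B$ is
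$$R=\sum_i(M_{ii}-t)(\chi_i-\rho_1)+\sum_{i<j}M_{ij}x_ix_j\Big(\chi_i+\chi_j-\frac{2\rho_1(1+\chi_i\chi_j)}{1+\rho_2}\Big).$$
Put $C=1+\rho_2-4\rho_1^2/(1+\rho_2)>0$. Then $\|R\|^2$ equals
$$C\|M\|_F^2+(1-\rho_2-C)\sum_iM_{ii}^2$$
plus a function of $\operatorname{tr}M$.

With $Y_k=W_k+W_{k+1}$, the inequality $1-\rho_2>C$ is equivalent to $Y_1(Y_0+Y_2)>2Y_0Y_2$. It holds because
$$Y_1^2-Y_0Y_2=(W_1^2-W_0W_2)+(W_2^2-W_1W_3)+(W_1W_2-W_0W_3)>0 .$$

By convexity and symmetry, a matrix with nonpositive trace does no better than $M=0$, which small positive multiples of the all-ones matrix beat. For a fixed positive trace, the best $M\in\mathcal M_1$ is $vv^\top$ with $|v_1|=|v_2|=|v_3|>0$. So, if an additive minimizer existed, some such $f=g=v\cdot x$ would be a minimizer.

Adding a multiple of $x_1x_2x_3$ to $f$ changes its loss at a rate proportional to
$$\langle R,\ x_1x_2x_3\,(v\cdot y)\rangle=\frac{6v_1v_2v_3}{1+\rho_2}\big(\rho_2(1+\rho_2)-\rho_1(\rho_1+\rho_3)\big).$$
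The last factor equals
$$\frac{8(W_0W_3-W_1W_2)}{(W_0+3W_1+3W_2+W_3)^2}\ne0 ,$$
so this embedding is not stationary. ∎

## 6 Conclusion

We solved the GloVe objective with power-law weights, in every dimension, for balanced binary attributes and for Gaussian attributes. In both cases, linear analogies hold exactly at every global minimizer, and the context vectors align with the word vectors, however poor the reconstruction. For unbalanced attributes, we bounded the departure from additivity uniformly in the vocabulary size and the dimension.

These results concern global minimizers on idealized counts, with every combination of attributes present. They do not cover SGNS, training dynamics or dependent binary attributes, and they cover GloVe's cutoff only as a perturbation.
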